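# Tracking Significant Shifts on Every Window and in Every Region in Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Lipschitz contextual bandits on $[0,1]^d$ whose rewards change over $T$ rounds. Known adaptive guarantees control the total regret. They do not say whether the learner does well during a given period, or on a given subpopulation. For multi-armed bandits, optimal regret on all periods at once (*strong adaptivity*) is known to be impossible.

We show that nonparametric contexts change this answer. A single procedure has dynamic regret
$$\tilde O\Big((\tilde L(I)+1)^{\frac1{2+d}}|I|^{\frac{1+d}{2+d}}+T^{\frac1{2+d}}\Big)$$
on all time windows $I$ simultaneously, where $\tilde L(I)$ counts only the significant shifts experienced inside $I$. It is therefore minimax optimal on every window longer than $T^{1/(1+d)}$. This threshold is sharp, and we determine the whole trade-off between window lengths. The guarantee also localizes in space: the bound for a region does not depend on shifts outside it.

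Finally, we determine the price of not knowing the number $L$ of shifts when the environment reacts to the learner. For global shifts, there is no price up to $L=T^{d/(1+d)}$, and a polynomial price beyond. For significant shifts there is a price in every dimension: $L^{1/(2+d)}$ becomes $L^{1/(1+d)}$.

## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context $X_t$, such as a patient's record, chooses an action, and observes the reward of that action only. When rewards change over time, performance is measured by *dynamic regret*, the shortfall against the best action of each round.

For Lipschitz rewards on $[0,1]^d$, Suk and Kpotufe (2023) attain regret of order $(\tilde L+1)^{\frac1{2+d}}T^{\frac{1+d}{2+d}}$ without knowing the number $\tilde L$ of *experienced significant shifts*. Their work is guided by a principle of locality: changes far from $X_t$, in time or in context space, should not matter at $X_t$. They build this principle into the way shifts are counted. Their guarantee, however, concerns the total regret, and their procedure is not local. Late in a stationary period, it re-examines discarded arms only about once every $T^{\frac{1+d}{2+d}}$ rounds. When it finds a shift anywhere, it restarts everywhere.

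We ask whether the principle can hold for the regret itself. Can one learner do, on each window of time and in each region, as well as a learner designed for that window and region alone?

Under bandit feedback this is generally considered out of reach. Daniely et al. (2015) show that noticing changes quickly requires too much exploration. In particular, a multi-armed bandit procedure with regret $\sqrt T$ on stationary problems must lose order $\sqrt T$ on some window of length $\sqrt T$. Adaptive procedures since then have aimed at the total regret instead.

Our main result (Theorem 2) is that **the price of locality is the price of noticing a change in a single bin**. At the optimal stationary rate $T^{\frac{1+d}{2+d}}$, this price is $T^{\frac1{2+d}}$. The two quantities coincide for $d=0$, which is the known impossibility. For every $d\ge1$ they are polynomially apart. The result holds with high probability and for arbitrary context sequences. Its dependence on the window length cannot be improved (Theorem 1).

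Locality also lets us treat adaptive adversaries, for which Marinov and Zimmert (2021) ruled out optimal adaptation in multi-armed bandits. We find the exact rates in every dimension (Theorems 5 and 6). They exhibit a phase transition in the number of shifts. They also separate global from significant shifts, which cost the same against oblivious adversaries.

### 1.1 Other Related Work

**Nonparametric Contextual Bandits.** Stationary rates, and procedures based on partitioning the context space, are due to Rigollet and Zeevi (2010), Perchet and Rigollet (2013) and Slivkins (2014).

**Non-Stationary Bandits.** Auer et al. (2019) and Chen et al. (2019) adapt to an unknown number of changes through randomly scheduled re-exploration, or *replays*. Wei and Luo (2021) turn this into a general reduction. Suk and Kpotufe (2022) introduced significant shifts, which Nguyen et al. (2025) extend to continuous actions. Levy et al. (2026) confine resets to known classes of arms. These works bound the total regret against oblivious environments. We use replays, and we borrow the greedy decomposition into bad segments from Suk and Kpotufe (2022).

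**Regret on Windows and Subgroups.** With full information, strong adaptivity costs only logarithmic factors (Hazan and Seshadhri, 2009; Daniely et al., 2015). Sleeping experts give similar guarantees on overlapping subgroups (Freund et al., 1997; Blum and Mansour, 2007; Blum and Lykouris, 2020). We use that technique to set exploration rates. With bandit feedback, Exp4.S (Luo et al., 2018) controls windows up to a length fixed in advance. Tuned for the whole horizon, it gives only $\min\{|I|,T^{\frac{1+d}{2+d}}\}$ on a stationary window $I$.

## 2 Problem Formulation

### 2.1 Contextual Bandits with Changing Rewards

There are $K\ge2$ arms and $T\ge2$ rounds. The contexts $X_1,\dots,X_T\in\mathcal X=[0,1]^d$ form an arbitrary fixed sequence. Random contexts that are not influenced by play are covered by conditioning.

Before round $t$, an adversary chooses mean reward functions $f_t^a:\mathcal X\to[0,1]$ and a law for the rewards $Y_t\in[0,1]^K$ with means $f_t^a(X_t)$. The learner sees $X_t$, draws an arm $\pi_t$, and observes $Y_t^{\pi_t}$. The **gap** of arm $a$ is $\delta_t(a)=\max_bf_t^b(X_t)-f_t^a(X_t)$. A **global shift** is a round $t$ with $f_t\ne f_{t-1}$.

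**Definition 1 (Local Regret).** A **window** is an interval of rounds. For a window $I$ and $G\subseteq\mathcal X$, let
$$I_G=\{t\in I:X_t\in G\},\qquad R(G,I)=\sum_{t\in I_G}\delta_t(\pi_t),\qquad R(I)=R(\mathcal X,I).$$

An *oblivious* adversary fixes its choices in advance. An *adaptive* one may randomize and use everything that happened before round $t$. The next device treats both at once.

**Definition 2 (Plans).** Before round $t$, the adversary holds a **plan**: a sequence of mean functions for rounds $t,\dots,T$, whose first entry is $f_t$. The plan is determined by the past and the adversary's own randomness, and is hidden from the learner. A window is **revision-free** if its mean functions are those of the plan held at its first round.

For an oblivious adversary, the plan can be the true sequence, so all windows are revision-free. Any adaptive adversary can be assigned the plan "keep $f_t$ forever". The revision-free windows are then those on which $f_t$ is constant.

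### 2.2 Nonparametric Setting

**Assumption 1 (Lipschitz $f_t$).** For all $t,a,x,x'$, we have $|f_t^a(x)-f_t^a(x')|\le\|x-x'\|_\infty$.

**Definition 3 (Bins and Regions).** Call $1,\frac12,\frac14,\dots$ *dyadic*, and fix a dyadic **resolution** $r_0$. For each dyadic $r\le r_0$, split $\mathcal X$ into $r^{-d}$ congruent cubes of side $r$, called **$r$-bins**. These partitions are nested, and $r(B)$ denotes the side of bin $B$. A **region** is a nonempty union of $r_0$-bins. For $d=0$ there is one bin of each side.

Unless stated otherwise, $r_0=1$.

**Notation.** We write $p=\frac{1+d}{2+d}$, so that $1-p=\frac1{2+d}$. The symbol $\lesssim$ hides factors polynomial in $K$ and $\log T$. Constants $C$ are universal, and constants $c>0$ depend only on $d$. All lower bounds use $K=2$, i.i.d. uniform contexts, Bernoulli rewards and Assumption 1.

## 3 Results Overview

| Regret measured on | Adversary | Optimal rate | Reference |
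|---|---|---|---|
| $[1,T]$, $L$ global or significant shifts | oblivious | $L^{\frac1{2+d}}T^p$ | Suk and Kpotufe (2023) |
| any window of length $n$ with no significant shift | oblivious | $n^p+T^{\frac1{2+d}}$ | Theorem 1, Corollary 3 |
| $[1,T]$, $L$ global shifts | adaptive | $L^{\frac1{2+d}}T^p+L\,T^{\frac1{2+d}}$ | Theorem 5 |
| $[1,T]$, $L$ significant shifts | adaptive | $L^{\frac1{1+d}}T^p$ | Theorem 6 |

*Table 1: Rates for procedures that are optimal when there is no shift, and that know neither $L\ge2$ nor the window. Rates are for fixed $K$, up to logarithms, and are capped by the number of rounds.*

### 3.1 Lower Bounds on Windows

We start from a known baseline.

**Fact 1** (Rigollet and Zeevi, 2010; Suk and Kpotufe, 2023, Theorem 1 and its proof). *For $0\le L<T$, every policy has expected regret at least $c(L+1)^{1-p}T^p$ in some oblivious environment with at most $L$ global shifts.*

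Define the **profile** $\omega(n)$ of a policy as the supremum of $\mathbb E R(I)$ over oblivious environments and over windows $I$ of length at most $n$ on which $f_t$ is constant.

**Theorem 1 (Window Lower Bound).** *For every policy there is $\rho\in[\frac1{T+1},1]$ such that, for all $n\le T$,*
$$\omega(n)\ge c\big(n^p+\rho n+\min\{n,1/\rho\}\big).$$

This combines Fact 1 with the argument of Daniely et al. (2015). A policy that is optimal over the whole horizon must have $\rho\lesssim T^{-\frac1{2+d}}$. It therefore cannot be optimal on all windows of length well below $T^{\frac1{1+d}}$.

The term $1/\rho$ is the cost of noticing a change in one bin. A shift can affect polynomially many bins in unrelated ways, so one might expect to pay it many times. We will show that it is paid once.

### 3.2 Significant Shifts Within a Window and a Region

Arm $a$ has **significant regret** in bin $B$ on window $J$ if $J_B\neq\emptyset$ and
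$$\sum_{t\in J_B}\delta_t(a)\ \ge\ \sqrt{K|J_B|}+2\,r(B)\,|J_B|.\tag{$\star$}$$

**Definition 4.** A window $P$ is **safe in $G$** if every $t\in P_G$ has a **safe arm**. This is an arm with no significant regret in any bin containing $X_t$, on any window inside $P\cap[1,t]$.

Let $1+\tilde L(G,I)$ be the least number of windows, each safe in $G$, that partition $I$. We call $\tilde L(G,I)$ the number of **significant shifts** in $G$ during $I$, and write $\tilde L(I)=\tilde L(\mathcal X,I)$.

Single rounds are safe. Safety passes to sub-windows and to subsets of $G$. If $G$ is a region, $\tilde L(G,I)$ depends only on the contexts and gaps at the rounds in $I_G$.

**Remark 1.** Suk and Kpotufe (2023) use $(\star)$ without the factor 2. Each of their phases is therefore safe in $\mathcal X$, and $\tilde L(I)$ is at most the number of their experienced significant shifts in $I$.

**Fact 2.** *Under Assumption 1, suppose each $x\in G$ has an arm that is optimal at $x$ throughout $P$. Then $P$ is safe in $G$.*

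Indeed, the arm that is optimal at $X_t$ has gap at most $2r(B)$ everywhere in any bin $B\ni X_t$.

### 3.3 Main Results: Upper Bounds on All Windows and Regions

Our procedure LORE (Section 4) takes as input $T$, the resolution $r_0$, a dyadic rate $\rho\in[\frac1{2T},r_0]$, and a family $\mathcal G$ of regions that contains $\mathcal X$. The regions may overlap. Set
$$\iota=10\log(2KT|\mathcal G|),\qquad N_r(G,I)=\sum_{r\text{-bins }B\subseteq G}\big(1+\tilde L(B,I)\big).$$

**Theorem 2.** *With probability at least $1-T^{-2}$, LORE satisfies the following for all $G\in\mathcal G$, all revision-free windows $I$, and all dyadic $r\in[\rho,r_0]$:*
$$R(G,I)\le CK^4\iota^5\left(\frac{N_r(G,I)}{r}+r\,|I_G|+\frac1\rho\right).$$

Nothing that happens outside $G$ or outside $I$ enters the bound. The theorem needs neither Assumption 1 nor a density for the contexts.

**Corollary 3 (Every Window).** *Take $r_0=1$ and $\mathcal G=\{\mathcal X\}$. With probability at least $1-T^{-2}$, all revision-free windows satisfy*
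$$R(I)\lesssim(\tilde L(I)+1)^{\frac1{2+d}}|I|^{p}+\rho|I|+\min\{|I|,1/\rho\}.$$
*In particular, for $\rho\asymp T^{-\frac1{2+d}}$, all such windows of length at least $T^{\frac1{1+d}}$ satisfy*
$$R(I)\lesssim(\tilde L(I)+1)^{\frac1{2+d}}|I|^{\frac{1+d}{2+d}}.$$

This matches Theorem 1 term by term. Thus, for every policy, some choice of $\rho$ gives LORE a profile that is as good at all window lengths, up to logarithms. The case $I=[1,T]$ gives the rate $(\tilde L+1)^{\frac1{2+d}}T^p$ of Suk and Kpotufe (2023), now without their strong density assumption.

**Corollary 4 (Every Region).** *Let the contexts be i.i.d. with bounded density. Let $\rho$ and $r_0$ be the smallest dyadic numbers with $\rho\ge T^{-\frac1{2+d}}$ and $r_0\ge\rho^{\frac1{1+d}}$. Let $\mathcal G$ consist of all regions that are axis-parallel boxes. With probability at least $1-2T^{-2}$, for all $G\in\mathcal G$ and all revision-free $I$,*
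$$R(G,I)\lesssim\mathrm{vol}(G)\,(\tilde L(G,I)+1)^{\frac1{2+d}}|I|^p+(\tilde L(G,I)+1)\,T^{\frac1{2+d}},$$
*where $\lesssim$ also hides the density bound.*

So a subpopulation whose best arms are stable pays its share of the stationary rate, plus $T^{\frac1{2+d}}$. This holds even if the best arms change at every round everywhere else. The resolution $r_0$ tends to zero polynomially in $T$.

**Remark 2.** Our bounds are meant for fixed $K$. For the total regret, the bound of Suk and Kpotufe (2023) has the better factor $K^{\frac1{2+d}}$, and it is sharper when phase lengths are very uneven.

### 3.4 Adaptive Adversaries

Let $\mathcal R^{\rm glob}_L$ be the worst-case expected total regret of a policy over adaptive adversaries that obey Assumption 1 and make at most $L$ global shifts. Define $\mathcal R^{\rm sig}_L$ likewise under the constraint $\tilde L([1,T])\le L$. Below, $U\in[T^p,T]$ is the regret one accepts when there is no shift.

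**Theorem 5 (Global Shifts).** *LORE with $\rho\asymp U/T$ satisfies, for all $L$ simultaneously,*
$$\mathcal R^{\rm glob}_L\lesssim U+L^{\frac1{2+d}}T^p+LT/U.$$
*Conversely, every policy with $\mathcal R^{\rm glob}_0\le U$ has, for $2\le L<T$,*
$$\mathcal R^{\rm glob}_L\ge c\min\big\{T,\ L^{\frac1{2+d}}T^p+LT/U\big\}.$$

Take $U=T^p$. One procedure is then minimax optimal against adaptive adversaries for all $L\le T^{\frac d{1+d}}$, and this range cannot be polynomially extended.

**Theorem 6 (Significant Shifts).** *There is a policy that satisfies, for all $L$ simultaneously,*
$$\mathcal R^{\rm sig}_L\lesssim U+T(L/U)^{\frac1{1+d}}.$$
*Conversely, every policy with $\mathcal R^{\rm sig}_0\le U$ has, for $2\le L<T$,*
$$\mathcal R^{\rm sig}_L\ge c\,T\min\big\{1,(L/U)^{\frac1{1+d}}\big\}.$$

At $U=T^p$ the rate is $L^{\frac1{1+d}}T^p$. Optimal adaptation to significant shifts therefore fails against adaptive adversaries in every dimension.

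## 4 Algorithm

LORE (**LO**cal **RE**plays) never restarts. It mostly plays an *incumbent* arm, and it explores through replays that are each confined to one bin. A forecaster sets the rate at which replays are launched. From now on, "bin" means a bin with side in $[\rho,r_0]$.

**Replays.** A **type** is a pair $(r,m)$, where $r\in[\rho,r_0]$ is dyadic and $m\in\{1,2,4,\dots,r^{-2}\}$. A replay of this type, launched at round $u$, belongs to the $r$-bin $B$ containing $X_u$. Its **lifetime** is the window from $u$ to the $m$-th visit to $B$, counting round $u$ itself, or to $T$ if there are fewer visits. At a visit $t$ to $B$ during its lifetime, the replay **keeps** every arm not convicted in $B$ on any window inside $[u,t)$. Convictions are defined below.

> **Algorithm 1: LORE.** For $t=1,\dots,T$:
>
> 1. Observe $X_t$. Let $c_t(a)$ be the latest starting round of a window inside $[1,t)$ on which $a$ is convicted in some bin containing $X_t$, or $0$ if there is none. The **incumbent** $\hat a_t$ is an arm minimizing $c_t(a)$.
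> 2. For each type $(r,m)$, obtain a rate $\lambda_t\in[\rho,r]$ from that type's forecaster. Launch a replay of that type with probability $\lambda_t/\sqrt m$.
> 3. Let $\mathcal A_t$ be the set of arms kept at round $t$ by at least one replay.
> 4. Draw $i_t$ uniformly from $\{0,\dots,K\}$. Play $i_t$ if $i_t\in\mathcal A_t$, and play $\hat a_t$ otherwise.

**Estimating Local Gaps.** Let index $0$ stand for the incumbent, so $\delta_t(0)=\delta_t(\hat a_t)$. For $a\in[K]$ and $b\in\{0,\dots,K\}$, let $\chi_t^{b,a}=\mathbf 1\{a\in\mathcal A_t,\ b\in\mathcal A_t\cup\{0\}\}$ and
$$\hat\Delta^{b,a}(B,J)=(K+1)\sum_{t\in J_B}\chi_t^{b,a}\,Y_t^{\pi_t}\big(\mathbf 1\{i_t=b\}-\mathbf 1\{i_t=a\}\big).$$
Set
$$\kappa=(K+1)\sqrt{2\iota},\qquad\theta(B,J)=\kappa\sqrt{|J_B|}+2r(B)|J_B|.$$
Arm $a$ **fails** in $B$ on $J$ if $\max_b\hat\Delta^{b,a}(B,J)>2\theta(B,J)$. It is **convicted** in $B$ on $J$ if it fails on $J$ in $B$ or in a larger bin containing $B$.

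**Productive Replays.** Arm $a$ is **open** in $B$ at round $t$ if there is a round $u\le t$ with $X_u\in B$ and $\hat a_u=a$, such that $a$ is not convicted in $B$ on any window inside $[u,t)$.

A replay in $B$ is **productive** if some arm that was open in $B$ at its launch is convicted in $B$ on a window inside its lifetime. For a given type, $Z_t$ indicates a launch at round $t$, and $y_t$ indicates a productive launch at round $t$. The value of $y_t$ is known once that replay ends.

**Forecasting the Rates.** Each type $(r,m)$ has its own forecaster. Its experts are the triples $(G,s,\lambda)$ with $G\in\mathcal G$, $s\in[T]$ and dyadic $\lambda\in[\rho,r]$. Such an expert is **awake** at $t$ if $t\ge s$ and $X_t\in G$. Its **score** $S_t$ is the sum, over the rounds $u<t$ at which it is awake, of
$$\lambda_u\big(1-24\cdot\mathbf 1\{\lambda\ge\lambda_u\}\big)+\frac{y_u}{\lambda_u}\big(1-24\cdot\mathbf 1\{\lambda\le\lambda_u\}\big).\tag{1}$$
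The observable score $\hat S_t$ is the same sum, with $y_u$ replaced by $0$ for replays that have not ended before $t$. Let
$$D_G=\frac{2\,\#\{r\text{-bins in }G\}}{r}+\frac\iota\rho,\qquad\varepsilon_G=\frac1{50D_G}.$$
Give each awake expert the weight $\varepsilon_G\exp(\varepsilon_G\hat S_t)$. The rate $\lambda_t$ is a weighted median of their values $\lambda$.

The whole procedure runs in time polynomial in $T$, $K$, $d$ and $|\mathcal G|$.

## 5 Key Technical Highlights of Analysis

**• Local Replays Are Cheap Tests.** Relearning all $r$-bins costs about $r^{-(1+d)}$, whereas testing one of them costs at most about $1/r$. If tests consume $\lambda$ regret per round, a bad incumbent survives in a bin until it has cost about $1/\lambda$. With $N$ bins to repair over $n$ rounds, the total is $\lambda n+N/\lambda$.

**• The Rate Can Be Learned with Full Information.** The best $\lambda$ depends on the window and the region. However, a productive replay launched at rate $\lambda_t$ stands for about $1/\lambda_t$ of regret. The observable loss $\lambda_t+y_t/\lambda_t$ thus accounts for both exploration and undetected regret. It can also be evaluated at every other rate, so sleeping experts apply. Their overhead is the range $1/\rho$ of this loss, which is paid once. The overhead from delayed feedback is of order $N/r$, which is affordable.

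**• Productive Replays Are Few.** The incumbent is the least recently convicted arm. A safe arm is never convicted on evidence from within a safe window. So an arm convicted on such evidence cannot return as incumbent during that window. Each bin then has only $\tilde O(K)$ productive replays of each type per safe window. The learner never needs to know where these windows begin.

**• Evidence Is Pooled Across Replays.** Many long replays in small bins may be running when an arm suddenly becomes bad. If each had to learn this separately, a short window would pay for all of them. One conviction in a larger bin removes the arm from all of them.

**• An Adaptive Adversary Can Hide Behind Ties.** When the learner probes a bin, the adversary can make the arms tie there. This is a global shift, but it is not a significant one. That is why Theorems 5 and 6 differ.

## 6 Conclusion

In nonparametric contextual bandits, regret can be localized in time and space at an additive price polynomially smaller than the stationary rate. We determined this price, and the price of adaptation against reactive environments, up to logarithms and for fixed $K$.

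Three questions remain. The optimal dependence on $K$ is unknown. Corollaries 3 and 4 use different resolutions, and it would be interesting to treat regions of all sizes with $r_0=1$. Finally, we do not know whether the same window bound holds against the best fixed policy on windows that contain many significant shifts.

## A Useful Lemmas

Let $\Lambda=1+\log_2(1/\rho)$, so that $\Lambda\le\min\{\iota,2T\}$. There are at most $\Lambda$ bin sides, and at most $2\Lambda$ replay lengths for each side. We will often use
$$\theta(B,J)\le2\kappa\sqrt{|J_B|}\qquad\text{whenever }|J_B|\le r(B)^{-2}.\tag{2}$$

### A.1 Concentration

Let $\xi_t\in[0,b]$ be adapted, with conditional means $\bar\xi_t$. By convexity, $e^{\xi_t/b}$ has conditional mean at most $e^{2\bar\xi_t/b}$, and $e^{-\xi_t/b}$ has conditional mean at most $e^{-\bar\xi_t/(2b)}$. By Markov's inequality, each of
$$\sum\xi_t\le2\sum\bar\xi_t+b\iota,\qquad\qquad\sum\bar\xi_t\le2\sum\xi_t+2b\iota\tag{3}$$
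fails with probability at most $e^{-\iota}$.

**Lemma 7.** *With probability at least $1-\frac1{2T^2}$, the following hold for all bins, windows, arms, types, rounds $t$ and regions $G\in\mathcal G$.*

- **(E1)** $\big|\hat\Delta^{b,a}(B,J)-\sum_{u\in J_B}\chi_u^{b,a}(\delta_u(a)-\delta_u(b))\big|\le\kappa\sqrt{|J_B|}$.
- **(E2)** *At most $2\iota$ replays of one type in one bin have $t$ in their lifetime.*
- **(E3)** *Among replays of one type launched in $G$ at rounds $u<t$, those that have not ended before $t$ satisfy $\sum1/\lambda_u\le D_G$.*
- **(E4)** $\sum_{u\in I_G}Z_u\sqrt m\le2\sum_{u\in I_G}\lambda_u+\iota/\rho$.

*Proof.* Condition on everything before the draw of $i_u$. The $u$-th term of $\hat\Delta^{b,a}$ then has mean $\chi_u^{b,a}(\delta_u(a)-\delta_u(b))$ and absolute value at most $K+1$. By Azuma–Hoeffding, each instance of (E1) fails with probability at most $2e^{-\iota}$.

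The other claims follow from the first inequality in (3).

For (E2), these replays were launched during the last $m$ visits to the bin up to $t$, which form a deterministic set of rounds. The launch probabilities on this set sum to at most $r\sqrt m\le1$.

For (E3), sum $Z_u/\lambda_u\le1/\rho$ over the last $m$ visits before $t$ to each $r$-bin of $G$. The conditional means total at most $\sqrt m\le1/r$ per bin.

For (E4), the variable $Z_u\sqrt m\le1/\rho$ has conditional mean $\lambda_u$.

At most $\Lambda T$ bins are ever visited. The total failure probability is therefore at most $40K^2|\mathcal G|T^4e^{-\iota}\le\frac1{2T^2}$. ∎

The rest of Appendices A and B takes place on this event.

### A.2 Convictions

**Lemma 8.**

1. *If $a$ fails in $B$ on $J$, then $a$ has significant regret in $B$ on $J$.*
2. *Let $P$ be safe in $B$, and let $a$ be convicted in $B$ on $J\subseteq P$. Then $\hat a_t\neq a$ for every $t\in P_B$ after $J$.*

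*Proof.* Gaps are nonnegative, so (E1) gives $\sum_{t\in J_B}\delta_t(a)>\theta(B,J)$. This implies $(\star)$.

For the second claim, let $b$ be a safe arm at $t$. By the first claim, $b$ is not convicted in any bin containing $X_t$ on any window inside $P\cap[1,t)$. Hence $c_t(b)<\min P\le c_t(a)$. ∎

### A.3 The Forecaster

**Lemma 9.** *For every type $(r,m)$, every $G\in\mathcal G$, every window $I$ and every dyadic $\lambda\in[\rho,r]$,*
$$\sum_{t\in I_G}\Big(\lambda_t+\frac{y_t}{\lambda_t}\Big)\le24\Big(\lambda|I_G|+\frac1\lambda\sum_{t\in I_G}y_t\Big)+50\,\iota D_G.$$

*Proof.* The argument is pathwise. Let $\Psi_t$ be the sum of $w=\exp(\varepsilon_GS_t)$ over all experts. We show that $\Psi_t$ does not increase.

Let $\hat w=\exp(\varepsilon_G\hat S_t)$. By (E3), $\varepsilon_G|S_t-\hat S_t|\le23/50<\log2$. Hence $\hat w/2\le w\le2\hat w$.

The increment (1) of an awake expert at round $t$ equals $\alpha-24\beta$, where
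$$\alpha=\lambda_t+\frac{y_t}{\lambda_t},\qquad\beta=\lambda_t\mathbf 1\{\lambda\ge\lambda_t\}+\frac{y_t}{\lambda_t}\mathbf 1\{\lambda\le\lambda_t\}.$$
We have $0\le\beta\le\alpha\le2/\rho\le D_G$. So $x=\varepsilon_G(\alpha-24\beta)$ satisfies $|x|\le\varepsilon_G(\alpha+24\beta)\le\frac12$, and
$$e^x-1\le x+\tfrac12|x|\le\varepsilon_G\big(\tfrac32\alpha-12\beta\big).$$
Summing over the awake experts,
$$\Psi_{t+1}-\Psi_t\le\sum\varepsilon_G\hat w\,(3\alpha-6\beta).$$
As $\lambda_t$ is a weighted median, each indicator in $\beta$ equals one on at least half of the total weight $\sum\varepsilon_G\hat w$. The right side is therefore at most zero.

Thus $\Psi_t\le\Psi_1\le|\mathcal G|T\Lambda\le e^\iota$, and every score is at most $\iota/\varepsilon_G$. Apply this to the expert $(G,\min I,\lambda)$ after round $\max I$, and use $\beta\le\lambda+y_t/\lambda$. ∎

## B Proof of the LORE Regret Upper Bound (Theorem 2)

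Fix $G$, a revision-free window $I$ with first round $s$, and $r$. Write
$$n=|I_G|,\qquad N=N_r(G,I),\qquad\mathcal B=\frac Nr+rn+\frac1\rho.$$

For each $r$-bin $B\subseteq G$, choose by a fixed rule a smallest partition of $I$ into windows safe in $B$. Call these windows the **pieces** of $B$. For a larger bin in $G$, take the common refinement of the partitions of its $r$-bins. The resulting pieces are safe in that bin. For each side $r'\ge r$, the $r'$-bins of $G$ then have at most $N$ pieces in total. In particular, there are at most $N$ such bins.

### B.1 Decomposing the Regret

Since $\pi_t\in\mathcal A_t\cup\{\hat a_t\}$,
$$R(G,I)\le R_0+\sum_{a=1}^KR_a,\qquad R_0=\sum_{t\in I_G}\delta_t(0),\qquad R_a=\sum_{t\in I_G}\mathbf 1\{a\in\mathcal A_t\}\delta_t(a).\tag{4}$$

### B.2 Bounding the Forecaster's Loss

**Lemma 10.** *For every type $(r',m)$ with $r'\ge r$,*
$$\sum_{t\in I_G}(\lambda_t+y_t/\lambda_t)\le CK\iota^2\mathcal B.$$

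*Proof.* Fix an $r'$-bin $B$, a piece $P$ of $B$, and an arm $a$. Consider the replays of this type in $B$ whose lifetimes lie inside $P$ and which are productive on account of $a$.

No three of them have pairwise disjoint lifetimes. Suppose otherwise. Let $J_1$ and $J_2$ be the conviction windows of the first two, and let $t$ be the launch round of the third. By Lemma 8, every round $u\le t$ with $X_u\in B$ and $\hat a_u=a$ satisfies $u\le\max J_1$. Then $J_2\subseteq[u,t)$. So $a$ is not open at $t$, a contradiction.

A family of intervals with no three pairwise disjoint members is pierced by two points. Any replay launched in $P$ whose lifetime leaves $P$ contains $\max P$. By (E2), at most $6K\iota$ productive replays of this type are therefore launched in $B$ during $P$.

Summing over pieces gives $\sum_{t\in I_G}y_t\le6K\iota N$. Now apply Lemma 9 with $\lambda=r$, noting that $D_G\le2N/r+\iota/\rho$. ∎

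### B.3 Bounding the Regret of the Incumbent

**Lemma 11.** *Outside an event of probability at most $\frac1{2T^2}$, which does not depend on $(G,I,r)$, we have $R_0\le CK^3\iota^{7/2}\mathcal B$.*

*Proof.* Let $\Gamma=33\kappa$. Fix an $r$-bin $B\subseteq G$, a piece $P$ of $B$, and an arm $a$ that is the incumbent at some round of $P_B$. Let $t_1$ and $t_2$ be the first and last such rounds.

**Segments.** Starting at $t_1$, cut the rounds of $P_B$ into consecutive segments. A segment of current length $\ell$ ends as soon as one of the following occurs:

- the sum of $\delta_t(a)$ over it reaches $\Gamma\sqrt\ell$, in which case it is called **bad**;
- $\ell=r^{-2}$;
- $P_B$ is exhausted.

On any segment, the sum of $\delta_t(a)$ is at most $\Gamma\sqrt\ell+1\le2\Gamma\sqrt\ell$.

For a bad segment of length $\ell$, let $m$ be the power of two in $[\ell,2\ell)$, so that $m\le r^{-2}$. A round $t$ among its first $\lceil\ell/2\rceil$ rounds is an **$m$-opportunity** if $a$ is open in $B$ at $t$. Let $z_t^m$ indicate that $t$ is an $m$-opportunity for some arm.

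**A launch at an opportunity is productive.** Supp-ose a replay of type $(r,m)$ is launched at such a round $t$. Let $v$ be the last round of the segment. The window $J=[t,v]$ lies inside the lifetime, and $\theta(B,J)\le2\kappa\sqrt\ell$ by (2). The segment had not ended before $t$, so
$$\sum_{u\in J_B}\delta_u(a)\ge\Gamma\sqrt\ell-\Gamma\sqrt{\ell/2}\ge\tfrac14\Gamma\sqrt\ell>4\theta(B,J).$$

Let $b$ be a safe arm at $v$. By Lemma 8, the replay keeps $b$ at all rounds of $J_B$. Also $\sum_{u\in J_B}\delta_u(b)\le\theta(B,J)$.

If the replay drops $a$ by round $v$, then $a$ has been convicted inside the lifetime. Otherwise $\chi^{b,a}_u=1$ on $J_B$, and (E1) gives $\hat\Delta^{b,a}(B,J)>2\theta(B,J)$. In both cases the replay is productive. Hence $z_t^mZ_t\le y_t$.

**Opportunities are predictable.** For any window $I$, revision-free or not, define the pieces, segments and $z_t^m$ using the gaps of the plan held at round $s$. On a revision-free window this agrees with the definition above.

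Whether $t_1\le t$, the value of $t_1$ in that case, and openness at $t$ are all determined before the launches of round $t$. So is $z_t^m$. The variable $z_t^mZ_t/\lambda_t\in[0,1/\rho]$ therefore has conditional mean $z_t^m/\sqrt m$.

Apply the second inequality of (3) to it, for each of the at most $2\Lambda^2|\mathcal G|T^2$ choices of $(G,I,r,m)$. The total failure probability is at most $\frac1{2T^2}$. Outside this event, for revision-free $I$, Lemma 10 gives
$$\sum_{t\in I_G}\frac{z_t^m}{\sqrt m}\le2\sum_{t\in I_G}\frac{y_t}{\lambda_t}+\frac{2\iota}\rho\le CK\iota^2\mathcal B.\tag{5}$$

**Summation.** The contribution of $(B,P,a)$ to $R_0$ is at most the sum of $\delta_t(a)$ over the segments that meet $[t_1,t_2]$.

The segment containing $t_2$ contributes at most $2\Gamma/r$. Earlier segments that are not bad have length $r^{-2}$, and together they contribute at most $\Gamma r|P_B|$.

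It remains to treat the earlier bad segments. Since $\hat a_{t_2}=a$, Lemma 8 shows that $a$ is not convicted in $B$ on any window inside $[t_1,t_2)$. So $a$ is open throughout $[t_1,t_2]$. An earlier bad segment thus contains at least $\ell/2$ opportunities, and the sum of $z_t^m/\sqrt m$ over it is at least $\sqrt\ell/3$. Its contribution is at most $6\Gamma$ times that sum.

Adding over bins, pieces and arms,
$$R_0\le K\Gamma\Big(\frac{2N}r+rn+6\sum_m\sum_{t\in I_G}\frac{z_t^m}{\sqrt m}\Big).$$
The claim follows from (5), as there are at most $2\iota$ values of $m$ and $\Gamma\le CK\sqrt\iota$. ∎

### B.4 Bounding the Regret of the Replays

**Lemma 12.** *For every arm $a$, we have $R_a\le3\Lambda R_0+CK^2\iota^{9/2}\mathcal B$.*

*Proof.* Let $J=[u,v]$ with $X_v\in B$, and suppose $a$ does not fail in $B$ on $[u,v)$. Apply (E1) with $b=0$, and bound the gap at round $v$ by $1\le\theta(B,J)$. This gives
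$$\sum_{t\in J_B}\mathbf 1\{a\in\mathcal A_t\}\delta_t(a)\le\sum_{t\in J_B}\delta_t(0)+4\theta(B,J).\tag{6}$$

At each round counted in $R_a$, some replay keeps $a$. Its bin lies in $G$, because $G$ is a region. We cover these rounds by sets $J_B\subseteq I_G$ to which (6) applies.

**Replays launched before $s$.** Assign such a replay to its own bin if that bin has side at least $r$. Otherwise, assign it to the $r$-bin containing its bin. For each bin $B$, let $v$ be the last round of $I$, if any, at which a replay assigned to $B$ keeps $a$. Convictions pass from larger bins to smaller ones, so $a$ does not fail in $B$ on $[s,v)$. Hence (6) applies with $J=[s,v]$.

If $r(B)>r$, then $J$ lies in the lifetime of a replay in $B$, and (2) gives $\theta(B,J)\le2\kappa/r$. If $r(B)=r$, the AM–GM inequality gives $\theta(B,J)\le2\kappa(1/r+r|I_B|)$. These thresholds sum to at most $2\kappa(\Lambda N/r+rn)$. Each round lies in at most $\Lambda$ of these sets.

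**Replays launched during $I$.** For each of these, let $J$ run from its launch to the last round of $I$ at which it keeps $a$. Then (6) applies in its own bin, with $\theta(B,J)\le2\kappa\sqrt m$.

Within each bin, retain a minimal subfamily of these windows with the same union. In a minimal cover by intervals, each point is covered at most twice. So each round lies in at most $2\Lambda$ of the retained sets.

By (E4), the sum of $\sqrt m$ over these replays is at most
$$\sum_{\text{types}}\Big(2\sum_{t\in I_G}\lambda_t+\frac\iota\rho\Big).$$
For a type of side $r'<r$, we have $\lambda_t\le r'$, so the inner sum is at most $rn$. For a type of side $r'\ge r$, Lemma 10 applies. The total is at most $CK\iota^4\mathcal B$.

Summing (6) over both families proves the lemma. ∎

Substituting Lemmas 11 and 12 into (4) proves Theorem 2. ∎

## C Proofs of Corollaries 3 and 4

Write $M=\tilde L(G,I)+1$ and $r^*=(M/|I|)^{\frac1{2+d}}\le1$. A window that is safe in $G$ is safe in each of its bins. Hence
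$$N_r(G,I)\le\mathrm{vol}(G)\,r^{-d}M.$$
Let $\bar r$ be the smallest dyadic number that is at least $r^*$. Then $M\bar r^{-(1+d)}+\bar r|I|\le3M^{1-p}|I|^p$.

For Corollary 3, apply Theorem 2 with $r=\max\{\bar r,\rho\}$, and use $R(I)\le|I|$. When $\rho\asymp T^{-\frac1{2+d}}$, we have $\rho|I|\le C|I|^p$. We also have $1/\rho\le C|I|^p$ once $|I|\ge T^{\frac1{1+d}}$.

For Corollary 4, note that $|\mathcal G|\le r_0^{-2d}\le\rho^{-2}\le T$. Let $C_X$ bound the density. By (3), with probability at least $1-T^{-2}$, we have $|I_G|\le2C_X\mathrm{vol}(G)|I|+\iota$ for all $G$ and $I$. Apply Theorem 2 with $r=\min\{\bar r,r_0\}$, which is at least $\rho$. If $r=r_0$, then $N_r(G,I)/r\le Mr_0^{-(1+d)}\le M/\rho$. ∎

## D Proof of Theorem 5

**Upper bound.** Assign the adversary the plan "keep $f_t$ forever". The horizon splits into at most $L+1$ random windows on which $f_t$ is constant. Each is revision-free, and each is safe by Fact 2. Corollary 3 holds for all such windows simultaneously. Summing and using concavity, the regret is
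$$\lesssim(L+1)^{1-p}T^p+\rho T+(L+1)/\rho.$$
The failure event contributes at most $1/T$ to the expectation. Take $\rho\asymp U/T$, and note that $T^p\le U$ and $T/U\le U$.

**Lower bound.** By Fact 1, it suffices to prove the bound $c\min\{T,LT/U\}$. In the spirit of Marinov and Zimmert (2021), the adversary withdraws a good arm when it is pulled.

In the *null* environment, arms 1 and 2 have constant means $\frac12$ and $\frac14$. Let $U_0\le U$ be the policy's expected regret there. If $U_0>T/16$, we are done. Otherwise, the expected number of pulls of arm 2 is $4U_0\le\min\{4U,T/4\}$.

Let $N=\lceil8U\rceil$ and $\ell=\min\{N,\lfloor L/2\rfloor\}$. The adversary draws a uniformly random set $S\subseteq[N]$ of size $\ell$, and independent Bernoulli$(\frac14)$ variables $\xi_j$. Let $j(t)$ be one plus the number of pulls of arm 2 before round $t$. The adversary keeps $f_t^1\equiv\frac12$. It sets $f_t^2\equiv\xi_{j(t)}$ if $j(t)\in S$, and $f_t^2\equiv\frac14$ otherwise. This makes at most $2\ell\le L$ global shifts.

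Whatever $S$ is, successive pulls of arm 2 return independent Bernoulli$(\frac14)$ rewards. The learner's history therefore has the null law and is independent of $S$. Moreover, $\xi_{j(t)}$ has not been observed before round $t$, so it is independent of $(S,j(t),\pi_t)$.

By Markov's inequality, $\mathbb P(j(t)>N)\le\frac12$. The expected regret is thus at least
$$\frac12\cdot\frac14\cdot\frac\ell N\sum_{t=1}^T\mathbb P\big(\pi_t=1,\ j(t)\le N\big)\ge\frac{\ell}{8N}\Big(\frac T2-\frac T4\Big)\ge c\min\Big\{T,\frac{LT}U\Big\}.\qquad∎$$

## E Proof of Theorem 6

### E.1 Upper Bound

We combine fixed share (Herbster and Warmuth, 1998; Luo et al., 2018) with implicit exploration (Neu, 2015), using a prior over resolutions. Let $\eta=U/T$ and $\iota=10\log(2KT)$.

**The policy.** For each of the $\Lambda'$ dyadic numbers $r\ge1/T$, include as an expert every map $g$ from $r$-bins to arms, with prior weight $w_1(g)=K^{-r^{-d}}/\Lambda'$. Play arm $a$ with probability $q_t(a)=\sum_{g:g(X_t)=a}w_t(g)$. With $l_t=1-Y_t^{\pi_t}$, set
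$$\hat l_t(a)=\frac{l_t\mathbf 1\{\pi_t=a\}}{q_t(a)+\eta},\qquad w_{t+1}(g)=\Big(1-\frac1T\Big)\frac{w_t(g)e^{-\eta\hat l_t(g(X_t))}}{W_t}+\frac{w_1(g)}T,$$
where $W_t=\sum_aq_t(a)e^{-\eta\hat l_t(a)}$.

**Regret to an expert.** On any window $P$, the weight of $g$ starts at $w_1(g)/T$ or more and ends at $1$ or less. Also $(1-1/T)^T\ge\frac14$. Hence
$$-\sum_{t\in P}\log W_t\le\eta\sum_{t\in P}\hat l_t(g(X_t))+\log\frac{4T}{w_1(g)}.$$

Let $\Sigma_t=\sum_a\hat l_t(a)$. Then $\sum_aq_t(a)\hat l_t(a)=l_t-\eta\Sigma_t$ and $\sum_aq_t(a)\hat l_t(a)^2\le\Sigma_t$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
$$-\log W_t\ge\eta l_t-\tfrac32\eta^2\Sigma_t.$$

Since $x/(1+x)\le\log(1+x)$, we have $e^{\eta\hat l_t(a)}\le1+\eta l_t\mathbf 1\{\pi_t=a\}/q_t(a)$. Its conditional mean is at most $e^{\eta(1-f_t^a(X_t))}$. Apply Markov's inequality and a union bound weighted by $w_1$. With probability at least $1-T^{-2}$, for all $P$ and $g$,
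$$\sum_{t\in P}\Big(\hat l_t(g(X_t))-1+f_t^{g(X_t)}(X_t)\Big)\le\frac1\eta\log\frac{T^4}{w_1(g)}.$$

Use this bound for $g$, and also for the $K$ constant maps to control $\sum_t\Sigma_t$. Then replace $l_t$ by $1-f_t^{\pi_t}(X_t)$. By Azuma–Hoeffding, with probability at least $1-T^{-2}$, this costs at most $\sqrt{\iota|P|}\le\eta|P|+\iota/\eta$ on every $P$. We obtain, for all windows $P$ and all experts $g$ of side $r$,
$$R(P)\le\sum_{t\in P}\delta_t(g(X_t))+CK\Big(\eta|P|+\frac{\iota\,r^{-d}}\eta\Big).\tag{7}$$

**Safe windows.** Let $P$ be safe in $\mathcal X$. In each visited $r$-bin, let $g$ choose a safe arm at the last visit in $P$. By Cauchy–Schwarz, the sum in (7) is at most
$$\sqrt{Kr^{-d}|P|}+2r|P|\le K\eta|P|+r^{-d}/\eta+2r|P|.$$
Take for $r$ the smallest dyadic number that is at least $\min\{1,(\eta|P|)^{-\frac1{1+d}}\}$. Then
$$R(P)\lesssim\eta|P|+\eta^{-1}+\eta^{-\frac1{1+d}}|P|^{\frac d{1+d}}.$$

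Summing over at most $L+1$ safe windows gives
$$\mathcal R_L^{\rm sig}\lesssim U+T\,\frac{L+1}U+T\Big(\frac{L+1}U\Big)^{\frac1{1+d}}.$$
If $L+1\le U$, the last term dominates the middle one. Otherwise the last term exceeds the trivial bound $T$. Finally, $TU^{-\frac1{1+d}}\le U$ because $U\ge T^p$. This proves the upper bound.

### E.2 Lower Bound

For $d=0$, the claim follows from the construction in Appendix D and Fact 2. Let $d\ge1$, and set
$$\Delta=1\big/\big\lceil(48U/L)^{\frac1{1+d}}\big\rceil.$$
Split $\mathcal X$ into $\Delta^{-d}$ cubes of side $\Delta$. Split time into $L$ periods, each of length at most $2T/L$. A **cell** is a pair consisting of a cube and a period.

Let $\psi(x)$ be one quarter of the $\ell_\infty$ distance from $x$ to the boundary of its cube. Then $\psi\le\Delta/8$. The average of $\psi$ on each cube is $\bar\psi=\frac{\Delta}{8(d+1)}$. In both environments below, arm 1 has mean $\frac12$.

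**The null adversary.** Each cell carries a number $\zeta$, initially $1$, and is **active** while $\zeta\in(\frac12,2)$. Suppose arm 2 is pulled at a context $x$ in an active cell, with reward $Y$. Then $\zeta$ is multiplied by the likelihood ratio at $Y$ of Bernoulli$(\frac12+\psi(x))$ to Bernoulli$(\frac12-\psi(x))$. Otherwise $\zeta$ does not change.

The null adversary gives arm 2 the mean $\frac12-\psi$ in active cells and $\frac12$ in the others. These functions are Lipschitz. Arm 1 is always optimal, so there is no significant shift. The expected regret $U_0$ therefore satisfies $U_0\le\min\{U,\mathcal R^{\rm sig}_L\}$.

Under the null, $\zeta$ is a martingale of mean one. A pull of arm 2 at $x$ in an active cell costs regret $\psi(x)$. It lowers $\log\zeta$ in expectation by
$$2\psi(x)\log\frac{1+2\psi(x)}{1-2\psi(x)}\le11\psi(x)^2\le2\Delta\,\psi(x).$$
So, for the final values of $\zeta$,
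$$\sum_{\text{cells}}\mathbb E[\zeta-1-\log\zeta]\le2\Delta U.$$
The function $\zeta-1-\log\zeta$ is nonnegative, and it exceeds $\frac16$ outside $(\frac12,2)$. In expectation, at most $12\Delta U$ cells therefore become inactive. As $X_t$ is uniform and independent of the past,
$$\mathbb E\sum_t\psi(X_t)\mathbf 1\{\text{the cell of round }t\text{ is active}\}\ge\bar\psi T-12\Delta U\cdot\frac{2T}L\cdot\Delta^d\bar\psi\ge\frac{\bar\psi T}2.\tag{8}$$

**The alternative adversary.** For each cell, draw an independent hidden bit $\sigma$ with $\mathbb P(\sigma=1)=\frac14$. Compute $\zeta$ from the history as before, and put $q=\zeta/4$. In an inactive cell, arm 2 has mean $\frac12$. In an active cell, where $q\in(\frac18,\frac12)$, it has mean
$$\frac12+\psi\quad\text{if }\sigma=1,\qquad\qquad\frac12-\frac{1+q}{1-q}\,\psi\quad\text{if }\sigma=0.$$

These functions take values in $[0,1]$. They are $1$-Lipschitz, since $\frac{1+q}{1-q}\le3$ and $\psi$ vanishes on the boundaries of the cubes. Throughout a period, arm 2 is optimal where $\sigma=1$ and arm 1 is optimal where $\sigma=0$. By Fact 2, there are fewer than $L$ significant shifts.

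**The two histories have the same law.** We show by induction that the learner's history has the null law, and that given the history the bits are independent with $\mathbb P(\sigma=1)=q$.

Only a pull of arm 2 in an active cell depends on the bits, and it depends on the bit of that cell alone. Given the history, its reward is Bernoulli with mean
$$\frac12+q\psi-(1-q)\frac{1+q}{1-q}\psi=\frac12-\psi,$$
as under the null. Bayes' rule then multiplies $q$ by exactly the likelihood ratio used to update $\zeta$. This completes the induction.

**Conclusion.** Under the alternative, pulling arm 1 in an active cell has conditional expected regret $q\psi(X_t)\ge\psi(X_t)/8$. The part of the sum in (8) coming from pulls of arm 2 equals $U_0$. Therefore
$$\mathcal R_L^{\rm sig}\ge\frac18\Big(\frac{\bar\psi T}2-U_0\Big).$$
Since $U_0\le\mathcal R_L^{\rm sig}$, we obtain $\mathcal R_L^{\rm sig}\ge\bar\psi T/18\ge cT\min\{1,(L/U)^{\frac1{1+d}}\}$. ∎

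## F Proof of Theorem 1

Fact 1, applied to the first $n$ rounds with $L=0$, gives $\omega(n)\ge cn^p$.

Let $m$ be the least positive integer with $\omega(m)<m/4$, or $T+1$ if there is none up to $T$. Set $\rho=1/m$. For $n<m$, we have $\omega(n)\ge n/4$, which proves the claim for such $n$.

Now let $n\ge m$. In the null environment, arms 1 and 2 have constant means $\frac12$ and $0$. For a window $W$ of length $m$, consider the alternative in which arm 2 has mean $1$ during $W$.

The event that arm 2 is never pulled during $W$ has the same probability in both environments. On this event, the regret on $W$ under the alternative is $m/2$. Since $\omega(m)<m/4$, the event has probability below $\frac12$. The expected null regret on $W$ therefore exceeds $\frac14$.

Summing over disjoint windows in $[1,n]$ gives $\omega(n)\ge\lfloor n/m\rfloor/4\ge\rho n/8$. Since $\omega$ is nondecreasing, we also have $\omega(n)\ge\max\{1,m-1\}/4\ge1/(8\rho)$. Averaging the three lower bounds proves the theorem. ∎
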